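# LARGE DEVIATIONS AND DENSITY ESTIMATION UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Csörgő and Mielniczuk found the weak limit of kernel density estimators under Gaussian subordination. We determine the large deviations in their model, where the Gaussian covariance $r$ is regularly varying with index $-\alpha$, $0<\alpha<1$. For every Borel transformation, the sample distribution function obeys a large deviation principle with speed $1/r(n)$. If a marginal density exists, its kernel estimator obeys the same principle in the $L^1$ norm whenever the bandwidths satisfy $b_n\to0$ and $nb_n\to\infty$. In the supremum norm, under regularity conditions on the transformation and the kernel, the exact requirement is $nb_nr(n)\to\infty$ if the Gaussian sequence is nondeterministic or $\alpha>1/2$. For $\alpha<1/2$, deterministic sequences produce a second threshold at $b_n=n^{-1/2}$. We also obtain Cramér's theorem under a stretched exponential moment of any order above $\alpha$. Finally, we give a test of any uniformly closed hypothesis on the marginal distribution function. It needs no knowledge of the model and has the best possible error exponent for spectral densities of fractional ARIMA type.

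## 1. Introduction and results.

Consider a stationary Gaussian sequence $\{Z_j\}$ of standard normal variables for which

$$r(k)=E(Z_0Z_k)=k^{-\alpha}L(k),\qquad k\ge1,\quad 0<\alpha<1,\tag{1.1}$$

where $L$ is slowly varying and eventually positive. The observations are $X_j=G(Z_j)$, $1\le j\le n$, for some Borel function $G$. Let $F$ be their common distribution function and $F_n$ its sample version. If $F$ has a density $f$, put

$$f_n(x)=\frac1{nb_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{b_n}\Big),$$

where $K$ is integrable and $\int K=1$.

Let $Z$ be standard normal, $H_k$ the $k$th Hermite polynomial and $J_k(x)=E(H_k(Z)\mathbf 1\{G(Z)\le x\})$. Let $m$ be the least $k\ge1$ with $J_k\not\equiv0$. For $m\alpha<1$, Dehling and Taqqu (1989) proved that $r(n)^{-m/2}(F_n-F)$ converges weakly to a random multiple of $J_m$. Csörgő and Mielniczuk (1995) showed that, under smoothness and bandwidth conditions, this limit theorem may be differentiated in the supremum norm. Typical errors of $f_n$ are therefore global, and they have the single shape $J_m'$.

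These theorems do not say how likely an error of fixed size is, what it looks like, or whether another procedure makes it less likely. For independent data such questions are answered by the theorems of Sanov, Cramér and Stein [cf. Dembo and Zeitouni (1998)]. Our aim is to answer them under (1.1).

Set $v_n=1/r(n)$, so that $v_n=n^{\alpha+o(1)}$. The operator $Tg(s)=\int_0^1|s-t|^{-\alpha}g(t)\,dt$ on $L^2=L^2[0,1]$ is compact, positive and injective. Define the energy

$$\mathscr E(h)=\sup_{g\in L^2}\Big\{\langle g,h\rangle-\tfrac12\langle g,Tg\rangle\Big\},\qquad h\in L^2.$$

It equals $\|g\|_2^2/2$ if $h=T^{1/2}g$ and is infinite off the range of $T^{1/2}$. Hence it is finite on a dense subspace and has compact level sets.

Let $\gamma_h$ be the normal mixture $\int_0^1N(h(s),1)\,ds$, and put

$$F_h(x)=\gamma_h\{z:G(z)\le x\}=\int_0^1P\{G(Z+h(s))\le x\}\,ds.$$

Real numbers $t$ are identified with constant functions, so that $\gamma_t=N(t,1)$ and $F_0=F$. If $f$ exists, then every $F_h$ has a density $f_h$.

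For a map $\Psi$ from $L^2$ to a metric space, we say that random elements $\xi_n$ *obey the large deviation principle generated by* $\Psi(h)$ if

$$\liminf_{n\to\infty}\frac{\log P\{\xi_n\in O\}}{v_n}\ge-\inf_{\Psi(h)\in O}\mathscr E(h),\qquad \limsup_{n\to\infty}\frac{\log P\{\xi_n\in H\}}{v_n}\le-\inf_{\Psi(h)\in H}\mathscr E(h)$$

for all open $O$ and closed $H$, and the rate function $y\mapsto\inf\{\mathscr E(h):\Psi(h)=y\}$ has compact level sets. Inner and outer probabilities are understood for nonmeasurable events.

The results rest on the following approximation. For $\ell$ a power of 2, the *blocks of order* $\ell$ are the sets $B_i=\{j:(i-1)/\ell<j/n\le i/\ell\}$, $1\le i\le\ell$. Let $h_{n,\ell}$ be the step function whose value on $((i-1)/\ell,i/\ell]$ is the mean of the $Z_j$ over $B_i$. Let $\mu_n$ be the empirical measure of $Z_1,\dots,Z_n$.

**PROPOSITION 1.** *Assume* (1.1), *and let $\mathscr P_n$ be nonrandom partitions of $\mathbb R$ into $o(n)$ Borel sets. For every $\varepsilon>0$,*

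$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1{v_n}\log P\Big\{\sum_{a\in\mathscr P_n}|\mu_n(a)-\gamma_{h_{n,\ell}}(a)|>\varepsilon\Big\}=-\infty.$$

At speed $v_n$, then, a sample can mislead only through a spurious trend in the hidden sequence. This remains true down to cells that contain, on average, an arbitrarily slowly growing number of observations. The main theorem follows from this.

**THEOREM 1.** *Assume* (1.1), *and let $G$ be any Borel function.*

(a) *In the supremum norm, $F_n$ obeys the large deviation principle generated by $F_h$.*

(b) *If $f$ exists, $b_n\to0$ and $nb_n\to\infty$, then in the norm of $L^1(\mathbb R)$ the estimator $f_n$ obeys the large deviation principle generated by $f_h$.*

No smoothness is assumed, and the rate depends on neither $K$ nor $b_n$. For independent data, the bandwidth conditions in (b) are those needed for mere consistency [Devroye (1983)], and the full principle in the $L^1$ norm is false [Lei, Wu and Xie (2003)].

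The speed does not depend on the Hermite rank. Unless $G$ is almost everywhere constant, $F_h\ne F$ for some $h$ of finite energy. Small fixed errors then have probability at least $e^{-Cv_n}$, even when $m\alpha>1$ and bounded functions of the $X_j$ have summable covariances. For bounded $h$ we have $F_h-F=\sum_{k\ge m}J_k\int_0^1h^k/k!$. The single shape seen in the weak limit theorems is the first term of this series.

For the supremum norm, let $D$ be a nondegenerate interval, possibly $\mathbb R$. Let $D'$ consist of the points within some fixed positive distance of $D$. Condition $\mathbb C(D)$ means that the densities $f_t$, $t\in\mathbb R$, have versions that are uniformly continuous on $D'$ and have a common bound there. If $G$ is a diffeomorphism of $\mathbb R$, this holds for every compact $D$. It holds for $D=\mathbb R$ if, in addition, $(G^{-1})'$ is bounded and uniformly continuous. Recall that $\{Z_j\}$ is *nondeterministic* if $\operatorname{Var}(Z_0\mid Z_j,\,j<0)>0$.

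**THEOREM 2.** *Assume* (1.1) *and $\mathbb C(D)$. Let $K$ be Lipschitz with compact support, $b_n\to0$ and $nb_n\to\infty$.*

(a) *Suppose that $\{Z_j\}$ is nondeterministic, or that $\alpha>1/2$, or that $n^\beta b_n\to\infty$ for some $\beta<1/2$. If*

$$nb_n/v_n\to\infty,\tag{1.2}$$

*then in the supremum norm over $D$ the estimator $f_n$ obeys the large deviation principle generated by $f_h$.*

(b) *If $K\ge0$, $K(0)>0$ and $f\not\equiv0$ on $D$, then* (1.2) *is necessary for this principle.*

(c) *Let $\alpha<1/2$ and $b_n=n^{-\beta}$ with $1/2<\beta<1-\alpha$, so that* (1.2) *holds. There is a covariance of the form* (1.1) *for which the principle fails when $G(z)=z$, $D=\mathbb R$ and $K$ is as in* (b).

Part (a) admits all the bandwidths of Csörgő and Mielniczuk (1995). Part (c) shows that the exponent $1/2$ in (a) is the best that (1.1) alone allows.

Next we give the large deviation counterpart of the limit theorems of Dobrushin and Major (1979) and Taqqu (1979) for sums.

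**THEOREM 3.** *Assume* (1.1) *and $E\exp(|X_1|^\lambda)<\infty$ for some $\lambda>\alpha$. Then $F_h$ has a finite mean whenever $\mathscr E(h)<\infty$, and $n^{-1}\sum_{j=1}^nX_j$ obeys the large deviation principle generated by $\int x\,dF_h(x)$.*

No exponent below $\alpha$ will do. Indeed, let $G(z)=|z|^{2/\lambda}$ with $\lambda<\alpha$. Then $P\{X_1>ny\}=e^{-o(v_n)}$ for every $y$, which rules out compact level sets.

Finally, consider testing $F\in\mathscr C$, where $\mathscr C$ is a nonempty set of distribution functions closed under uniform convergence, and $G$, $\alpha$ and $L$ are unknown. Let $\ell_n$ be the largest power of 2 not exceeding $\log n$. The *block test* accepts if the sample distribution function of *every* block of order $\ell_n$ lies within uniform distance $1/\log n$ of $\mathscr C$. With $\inf\emptyset=\infty$, put

$$\tau=\inf\{|t|:F_t\in\mathscr C\},\qquad \kappa_\alpha=\frac{\cos(\pi\alpha/2)}{\pi}\,\frac{\Gamma((1+\alpha)/2)^2}{\Gamma(1+\alpha)}.$$

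**THEOREM 4.** *Assume* (1.1), *and let $G$ be any Borel function.*

(a) *If $F\in\mathscr C$, the block test accepts with probability tending to* 1. *In all cases,*

$$\limsup_{n\to\infty}v_n^{-1}\log P\{\text{the block test accepts}\}\le-\kappa_\alpha\tau^2/2.$$

(b) *Suppose that $\{Z_j\}$ has spectral density $|1-e^{i\omega}|^{\alpha-1}s_0(\omega)$, with $s_0$ positive and continuous. Consider any test whose acceptance probability has a positive lower limit for each transformation of $\{Z_j\}$ with marginal law in $\mathscr C$. Then*

$$\liminf_{n\to\infty}v_n^{-1}\log P\{\text{the test accepts}\}\ge-\kappa_\alpha\tau^2/2.$$

Thus $\kappa_\alpha\tau^2/2$ takes the place of the Kullback–Leibler distance. For independent multinomial data the empirical distribution yields optimal tests [Hoeffding (1965)], but here the blocks matter. For example, take $G(z)=z$ and $\mathscr C=\{Q:Q(-1)\ge1/4,\ Q(1)\le3/4\}$. Then $\tau=\infty$, although the interior of $\mathscr C$ contains some $F_h$ with $\mathscr E(h)<\infty$. The test based on $F_n$ in place of the blocks therefore errs with probability at least $e^{-Cv_n}$. The block test errs with probability $o(e^{-Mv_n})$ for every $M$.

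Later work on long-memory density estimation, such as Ho (1996), Wu and Mielniczuk (2002) and Liu and Wu (2010), concerns convergence in distribution. Large deviations of $f_n$ for independent data were studied by Louani (1998). Donsker and Varadhan (1985) treated Gaussian sequences with a continuous spectral density, for which the speed is $n$. Ghosh and Samorodnitsky (2009) found reduced speeds for partial sums of long-memory moving averages.

The closest predecessor is Bolthausen and Deuschel (1993), who proved a principle of reduced speed, in the weak topology, for the lattice free field. The mechanism of a slowly varying shift with quadratic cost is theirs. The constant $\kappa_\alpha$ is a Riesz capacity, and capacity plays a similar role in Bolthausen, Deuschel and Zeitouni (1995).

In our setting the weak topology is the easy part. The difficulty is to control the sample at fine scales, because (1.1) permits a singular spectral measure and so supplies no innovations. We show that sufficiently separated subsamples nevertheless contain independent noise, and we then count coincidences within them. Coincidence counts are familiar from uniformity testing [Paninski (2008)]. The selection argument for Theorem 2(a) is in the spirit of Bourgain and Tzafriri (1987), and the construction for Theorem 2(c) is in that of Salem (1951).

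## 2. Proofs.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. Write $R_S$ for the covariance matrix of $(Z_j)_{j\in S}$, and $R_n$ when $S=\{1,\dots,n\}$.

Put $\bar r(k)=\sup_{l\ge k}|r(l)|$ and fix $\alpha'\in(\alpha,1)$. By the standard theory of regular variation [Bingham, Goldie and Teugels (1987), Section 1.5], $\bar r(k)\sim r(k)$ and

$$\sum_{l=1}^k\bar r(l)\le Ck\bar r(k),\qquad \bar r(k)\le C(n/k)^{\alpha'}r(n),\qquad1\le k\le n.\tag{2.1}$$

Also, $r(\lfloor ns\rfloor)/r(n)\to s^{-\alpha}$ in $L^1[0,1]$ and uniformly on each $[\eta,1]$ with $\eta>0$. For $\theta>0$, the function $\rho_\theta(s)=(|s|+\theta)^{-\alpha}$ is positive definite by Pólya's criterion.

We use Gaussian concentration in the following form. An $n^{-1/2}$-Lipschitz function of a centered Gaussian vector with covariance $R$ exceeds its mean by $y$ with probability at most $\exp\{-ny^2/(2\|R\|)\}$. Since $\|R_n\|\le Cnr(n)$, it follows that

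$$P\Big\{n^{-1}\sum_{j\le n}Z_j^2>(1+y)^2\Big\}\le e^{-cy^2v_n},\qquad\text{while}\quad\|h_{n,\ell}\|_2^2\le2n^{-1}\sum_{j\le n}Z_j^2.\tag{2.2}$$

Call nonnegative variables indexed by $n$ and $\ell$ *negligible* if they have the property asserted for the sum in Proposition 1.

Let $\ell'=o(n)$ be a power of 2 with $\ell'\ge\ell$. For a block $B$ of order $\ell'$, let $\mu_B$ be the empirical measure of $(Z_j)_{j\in B}$, and let $t_B$ be the mean of the $Z_j$ over the block of order $\ell$ containing $B$. With $w$ the Wasserstein distance of order 1, we claim that

$$W_{n,\ell}=\sum_B\frac{|B|}n\,w(\mu_B,\gamma_{t_B})\quad\text{is negligible.}\tag{2.3}$$

Let $\Pi$ be the projection of $\mathbb R^n$ onto the vectors that are constant on blocks of order $\ell$. Then $W_{n,\ell}$ is an $n^{-1/2}$-Lipschitz function of $(\mathrm{Id}-\Pi)(Z_1,\dots,Z_n)$, and its mean tends to 0 by ergodicity. Let $R'$ have the constant entry $r(n)\rho_\theta((i-i')/\ell)$ on $B_i\times B_{i'}$, where $\theta=\ell^{-1/3}$. Since $(\mathrm{Id}-\Pi)R'=0$, bounding the norm by row sums gives

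$$\|(\mathrm{Id}-\Pi)R_n(\mathrm{Id}-\Pi)\|\le\|R_n-R'\|\le nr(n)\Big\{2\int_0^1|s^{-\alpha}-\rho_\theta(s)|\,ds+\ell^{-1/3}+o(1)\Big\}.$$

The first two terms in braces vanish as $\ell\to\infty$, so concentration proves (2.3).

Throughout, $1/\delta$ is an integer and $I$ runs over the intervals $[i\delta,(i+1)\delta)$, $i\in\mathbb Z$. Under an optimal coupling of a law $\mu$ with $\gamma_t$, the two variables fall in different intervals with probability at most $w(\mu,\gamma_t)/\eta+C\eta/\delta$, for any $\eta>0$. Optimizing in $\eta$ and taking $\ell'=\ell$, we get

$$\sum_I|\mu_n(I)-\gamma_{h_{n,\ell}}(I)|\le C(W_{n,\ell}/\delta)^{1/2}+\ell/n,\tag{2.4}$$

which is negligible for fixed $\delta$.

Next, *if $\Psi$ is Lipschitz on $L^2$ and*

$$\operatorname{dist}(\xi_n,\Psi(h_{n,\ell}))\quad\text{is negligible,}\tag{2.5}$$

*then $\xi_n$ obeys the principle generated by $\Psi(h)$.*

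To see this, let $\Pi_\ell$ be the projection of $L^2$ onto the step functions of order $\ell$. The covariance of $v_n^{1/2}h_{n,\ell}$ tends to $\Pi_\ell T\Pi_\ell$. Hence the finite-dimensional Gaussian vector $h_{n,\ell}$ obeys the principle generated by $\Pi_\ell h$. Moreover, $\Pi_\ell h\to h$ uniformly on the compact set $\mathscr L_M=\{\mathscr E\le M\}$.

Suppose that $\Psi(h)\in O$ with $O$ open, and take $\varepsilon$ small and $\ell$ large. Then $\|h_{n,\ell}-\Pi_\ell h\|_2<\varepsilon$ implies $\xi_n\in O$, unless the distance in (2.5) exceeds $\varepsilon$. This gives the lower bound. Suppose that a closed $H$ misses the compact set $\Psi(\mathscr L_M)$. Then, with the same exception, $\xi_n\in H$ forces $h_{n,\ell}$ to lie at distance at least $\varepsilon$ from $\Pi_\ell\mathscr L_M$. This gives the upper bound.

We now find the independent noise. Since $r(k)\to0$, we have $\sigma^2:=(1-\bar r(1))/2>0$. *Fix any $c_0>0$. Let $S\subset\{1,\dots,n\}$ be a union of groups of one or two indices, such that indices in different groups differ by at least $d=c_0n/v_n$. Then, for $n\ge n_0(c_0)$,*

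$$R_S\ge\sigma^2\,\mathrm{Id}.\tag{2.6}$$

Consequently $(Z_j)_{j\in S}$ is distributed as $(Z_j^*+\sigma\zeta_j)_{j\in S}$, where the $\zeta_j$ are independent standard normal variables, independent of $Z^*$. It will be essential that $\sigma$ does not depend on $c_0$.

For the proof, write $R_S=R^{(1)}+R^{(2)}+R^{(3)}$. Here $R^{(1)}\ge2\sigma^2\mathrm{Id}$ retains only the covariances within groups, and $R^{(2)}\ge0$ has entries $r(n)\rho_\theta((j-j')/n)$. We bound an absolute row sum of $R^{(3)}$. The row's own group contributes $o(1)$. At most four indices lie at a distance in $[id,(i+1)d)$. So by (2.1), the indices of other groups within distance $\eta n$ contribute at most

$$Cr(n)\sum_{1\le i\le\eta n/d}\Big(\frac n{id}\Big)^{\alpha'}\le C\eta^{1-\alpha'}/c_0.$$

Since $|S|r(n)\le C/c_0$, the remaining indices contribute at most $(C/c_0)\sup_{\eta\le s\le1}|s^{-\alpha}-\rho_\theta(s)|+o(1)$. Choosing $\eta$ and then $\theta$ small gives $\|R^{(3)}\|\le\sigma^2$, which proves (2.6).

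The last preliminary concerns visits to a small set. *For every Borel set $A$ and $1\le k\le n$,*

$$P\{n\mu_n(A)\ge k\}\le x^{c/\bar r(k)}\qquad\text{if}\quad x:=Cn\gamma_0(A)^{1/2}/k\le1.\tag{2.7}$$

Let $u=\max(1,\lfloor2c/\bar r(k)\rfloor)$. It suffices to prove the bound $x^u$, which for $u=1$ follows from Markov's inequality. If $u\ge2$ and $c$ is small, then $u\le k/2$, and $d=\lfloor k/(2u)\rfloor\ge k/(4u)$.

For a set $S$ of $u$ indices with gaps at least $d$, the off-diagonal absolute row sums of $R_S$ are at most $(2/d)\sum_{l\le k}\bar r(l)\le Cu\bar r(k)\le1/2$. The joint density is then at most $\prod_{j\in S}e^{-z_j^2/3}$. By the Cauchy–Schwarz inequality, all these $Z_j$ fall in $A$ with probability at most $(C\gamma_0(A)^{1/2})^u$.

On the other hand, any $k$ indices contain at least $d^u$ such sets: cut them into consecutive runs of $d$ indices, and choose one index from every other run. Markov's inequality now gives the bound $\binom nu(C\gamma_0(A)^{1/2}/d)^u\le x^u$.

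**PROOF OF PROPOSITION 1.** Fix $\varepsilon\in(0,1)$ and $M>0$. By (2.2), there is an integer $A$ such that $\mu_n$ gives mass at most $\varepsilon$ to the complement of $[-A,A)$, except with probability $e^{-Mv_n}$.

Intersect the cells of $\mathscr P_n$ with the $2A/\delta$ intervals $I\subset[-A,A)$. This gives $o(n)$ cells $a$. We discard those whose Lebesgue measure $|a|$ is zero, since almost surely they are empty. Put

$$\Delta_n=\sum_{I\subset[-A,A)}\sum_{a\subset I}\Big|\mu_n(a)-\frac{|a|}\delta\mu_n(I)\Big|.$$

The density of any $\gamma_h$ has total variation less than 1, so averaging it over the intervals $I$ changes it by at most $\delta$ in $L^1$. Off the exceptional event, the sum in the proposition is therefore at most $\Delta_n+\delta+2\varepsilon$ plus twice the left side of (2.4). It suffices to prove that, for all small $\delta$,

$$v_n^{-1}\log P\{\Delta_n>\varepsilon\}\to-\infty.\tag{2.8}$$

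Define a weight on pairs of points by

$$\omega(z,z')=\begin{cases}\delta/|a|,&\text{if $z$ and $z'$ lie in the same cell $a$},\\0,&\text{if they lie in different cells of the same $I\subset[-A,A)$},\\1,&\text{otherwise.}\end{cases}$$

On each square $I\times I$, the function $\omega-1$ has integral 0 and absolute integral at most $2\delta^2$. The oscillations over these squares of a product of two normal densities with variance $\sigma^2$ have a bounded sum. Hence

$$E\,\omega(t+\sigma\zeta_1,t'+\sigma\zeta_2)\le1+C_1\delta^2,\qquad t,t'\in\mathbb R,\tag{2.9}$$

where $C_1$ depends only on $\sigma$.

We show that $\Delta_n>\varepsilon$ raises the average weight in the sample by an amount of order $\delta$. Let $\tilde\omega\le\omega$ be obtained by replacing $\delta/|a|$ with $\min\{\delta/|a|,\,3\mu_n(I)/\mu_n(a)\}$. For $\mu_n(I)>0$, put

$$q_a=\frac{\delta\mu_n(a)}{|a|\mu_n(I)},\qquad y_I=\sum_{a\subset I}\frac{|a|}\delta|q_a-1|\le2,$$

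so that $\Delta_n=\sum_I\mu_n(I)y_I$. If $Z_j\in a\subset I$, then

$$n^{-1}\sum_{j'}\tilde\omega(Z_j,Z_{j'})=1-\mu_n(I)+\mu_n(I)\min(q_a,3).$$

All other row averages equal 1, so none exceeds 3. Since $\sum_{a\subset I}|a|(q_a-1)=0$, averaging over $j$ gives

$$\frac1{n^2}\sum_{j,j'}\tilde\omega(Z_j,Z_{j'})=1+\sum_I\mu_n(I)^2\sum_{a\subset I}\frac{|a|}\delta\{q_a\min(q_a,3)-2q_a+1\}.$$

The expression in braces is at least $\min\{(q_a-1)^2,|q_a-1|\}$, and hence at least $y|q_a-1|-y^2$ for any $y\in[0,1]$. Take $y=y_I/2$. By the Cauchy–Schwarz inequality, the right side is at least

$$1+\tfrac14\sum_I\mu_n(I)^2y_I^2\ge1+\frac{\delta\Delta_n^2}{8A}.$$

The terms with $j=j'$ contribute $o(1)$ to the average, because each of the $o(n)$ cells contributes at most $3/n$.

Put $\eta=\delta\varepsilon^2/(8A)$, and take $\delta$ so small that $C_1\delta^2\le\eta/4$. For an arbitrary $M'>0$, let $k=\lceil M'v_n\rceil$ and $d=\eta n/(120k)$. Define

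$$\Sigma=\sum\ \prod_{i=1}^k\omega(Z_{j_i},Z_{j_i'}),$$

where the sum is over all sequences of $k$ pairs such that $j_i\ne j_i'$ and indices in different pairs differ by at least $d$. By (2.6) and (2.9), conditioning on $Z^*$ in each term,

$$E\Sigma\le n^{2k}(1+\eta/4)^k.$$

Now suppose that $\Delta_n>\varepsilon$, and choose the pairs one after another. At each step at most $5kd$ indices are excluded by the earlier choices. The pairs involving an excluded index have total $\tilde\omega$-weight at most $30kdn=\eta n^2/4$. So the available pairs have total weight at least $n^2(1+\eta/2)$, and $\Sigma\ge n^{2k}(1+\eta/2)^k$. Markov's inequality yields

$$P\{\Delta_n>\varepsilon\}\le\Big(\frac{1+\eta/4}{1+\eta/2}\Big)^{M'v_n}.$$

Since $M'$ is arbitrary, (2.8) follows. □

**PROOF OF THEOREM 1.** The densities of $\gamma_h$ and $\gamma_{h'}$ differ by at most $\|h-h'\|_2$ in $L^1$. So $h\mapsto F_h$ and $h\mapsto f_h$ are Lipschitz, and we need only verify (2.5). Write $h=h_{n,\ell}$. For any Borel set $a$ and $A>0$, the Chebyshev and Cauchy–Schwarz inequalities give

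$$\gamma_h(a)\le\|h\|_2^2/A^2+e^{A^2/2}\gamma_0(a)^{1/2}.\tag{2.10}$$

(a) Choose $O(\sqrt n)$ points such that each open interval of their complement has $F$-measure at most $n^{-1/2}$. Let $\mathscr P_n$ consist of the inverse images under $G$ of these points and intervals. Then $\|F_n-F_h\|_\infty$ is at most the sum in Proposition 1 plus the largest $F_h$-measure of one of the open intervals. The latter is negligible by (2.2) and (2.10).

(b) Let $\eta_n\to0$ and $A_n\to\infty$ so slowly that $[-A_n,A_n]$ can be cut into $o(n)$ intervals of length at most $\eta_nb_n$. Let $\mathscr P_n$ consist of their inverse images and the remaining set $a_0$. Write $K_n=K(\cdot/b_n)/b_n$. Moving the mass of each interval to one of its endpoints shows that

$$\|f_n-K_n*f_h\|_1\le\|K\|_1\Big\{\sum_{a\in\mathscr P_n}|\mu_n(a)-\gamma_h(a)|+2\gamma_h(a_0)\Big\}+2\sup_{|y|\le\eta_n}\|K(\cdot+y)-K\|_1.$$

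This is negligible by Proposition 1, (2.2) and (2.10). Also,

$$\|K_n*f_h-f_h\|_1\le\sup_{|t|\le A}\|K_n*f_t-f_t\|_1+C\|h\|_2^2/A^2.\tag{2.11}$$

The supremum tends to 0 because $\{f_t:|t|\le A\}$ is compact in $L^1(\mathbb R)$. By (2.2), the left side is negligible too. □

**PROOF OF THEOREM 2.** Write $b=b_n$. The common bound on the $f_t$ implies that, for every interval $V\subset D'$,

$$|G^{-1}(V)\cap[t,t+1]|\le C|V|,\qquad t\in\mathbb R.\tag{2.12}$$

Summing over unit intervals, we find that $|f_t-f_{t'}|\le C|t-t'|$ on $D'$. Thus $h\mapsto f_h$ is Lipschitz in the supremum norm, and the argument of (2.11) applies in that norm over $D$. We also find that a normal variable with any mean, and with variance in a fixed compact subset of $(0,\infty)$, falls in $G^{-1}(V)$ with probability at most $C|V|$.

(a) For $x\in D$, let $g_x(z)=K_n(x-G(z))$. Let $\bar g_x$ be obtained by averaging $g_x$ over each interval $I$, and put $\phi_x=g_x-\bar g_x$. By (2.12), the integral of $|g_x|$ over a unit interval is at most $C$. Since $\phi_x$ has integral 0 over every $I$, we obtain

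$$|\bar g_x|\le C/\delta,\qquad|E\phi_x(t+sZ)|\le C\delta,\qquad E\phi_x^2(t+sZ)\le C/b,\tag{2.13}$$

for $t\in\mathbb R$ and $s\in\{\sigma,1\}$, with $C$ free of $\delta$. With $h=h_{n,\ell}$,

$$f_n(x)-K_n*f_h(x)=\int\phi_x\,d\mu_n+\int\bar g_x\,d(\mu_n-\gamma_h)-\int\phi_x\,d\gamma_h.$$

Uniformly in $x$, the second term is negligible by (2.4), and the third is at most $C\delta$ in absolute value. So it suffices to show that, for $\varepsilon>0$ and all small $\delta$,

$$v_n^{-1}\log P\Big\{\sup_x\Big|\int\phi_x\,d\mu_n\Big|>C\varepsilon\Big\}\to-\infty.\tag{2.14}$$

Since $K$ is Lipschitz, we may restrict $x$ to the grid $D\cap n^{-3}\mathbb Z$. On this grid, $\sum_x|\phi_x(z)\phi_x(z')|\le Cn^4$ for all $z$ and $z'$.

Fix $M$, and cut $\{1,\dots,n\}$ into $p=\lceil Mv_n\rceil$ consecutive segments whose sizes differ by at most 1. Let $Y_i(x)$ be the mean of $\phi_x(Z_j)$ over the $i$th segment. Call that segment *bad for* $x$ if $|Y_i(x)|>\varepsilon$.

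Take $u=\lceil\delta^{3/2}p\rceil$ segments whose numbers have the same parity, and expand $\prod Y_i^2(x)$ over them. Every term has an index set to which (2.6) applies. Condition on $Z^*$, use one segment to sum over $x$, and apply (2.13) to the others. By (1.2),

$$\sum_xE\prod Y_i^2(x)\le Cn^4\Big(C\delta^2+\frac{Cp}{nb}\Big)^{u-1}\le n^5(C\delta^2)^u.$$

Hence, for small $\delta$, the probability that some $x$ has $2u$ bad segments is at most

$$n^5\binom pu\Big(\frac{C\delta^2}{\varepsilon^2}\Big)^u\le n^5\Big(\frac{C\delta^{1/2}}{\varepsilon^2}\Big)^u\le n^5\exp(-\delta^{3/2}Mv_n).\tag{2.15}$$

The choice of $\delta$ does not depend on $M$.

Off this event, the segments bad for any given $x$ lie in a union $U$ of $2u$ segments, and $|U|\le3\delta^{3/2}n$. Let $V$ run over the intervals $[ib,(i+1)b)\subset D'$, and let $N(U,V)$ count the $j\in U$ with $X_j\in V$. Then

$$\sup_x\Big|\int\phi_x\,d\mu_n\Big|\le\varepsilon+C\delta^{1/2}+\frac C{nb}\max_{U,V}N(U,V).$$

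There are at most $2^p$ sets $U$, and $M$ in (2.15) is arbitrary. So, with $N=\lceil\varepsilon nb\rceil$, (2.14) will follow from

$$P\{\max_VN(U,V)\ge N\}\le ne^{-k}\quad\text{for every }U,\qquad\text{where }k/v_n\to\infty.\tag{2.16}$$

Suppose first that $\{Z_j\}$ is nondeterministic. By successive conditioning, any $N$ given observations lie in a common $V$ with probability at most $(Cb)^{N-1}$. Since $\binom{|U|}N(Cb)^{N-1}\le n(C\delta^{3/2}/\varepsilon)^N$, (2.16) holds with $k=N$.

In the other cases, put $s=1+2\sum_{l=1}^N\bar r(l)^2$ and $k=\lfloor N/(16s)\rfloor$. Call a sequence of $k$ indices *free* if each of its variables has conditional variance at least $1/2$ given the preceding ones.

Let $|S|=N$, and let $\pi$ be an orthogonal projection of rank at most $k$ in the Gaussian Hilbert space. The Cauchy–Schwarz inequality for Hilbert–Schmidt norms gives

$$\sum_{j\in S}E(\pi Z_j)^2\le\Big(k\sum_{j,j'\in S}r(j-j')^2\Big)^{1/2}\le(kNs)^{1/2}\le N/4.$$

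So at least $N/2$ of these variables keep variance at least $1/2$ after the projection is removed. Thus $S$ contains at least $(N/2)^k$ free sequences.

The observations of a given free sequence lie in a common $V$ with probability at most $(Cb)^{k-1}$. By Markov's inequality, the probability in (2.16) is at most $(2|U|/N)^k(Cb)^{k-1}\le ne^{-k}$.

If $\alpha>1/2$, then $s$ is bounded, and $k/v_n\to\infty$ by (1.2). If $\alpha\le1/2$ and $n^\beta b\to\infty$ with $\beta<1/2$, then $k=N^{2\alpha+o(1)}\ge n^{2\alpha(1-\beta)+o(1)}$, and again $k/v_n\to\infty$.

(b) Suppose that $nb=O(v_n)$ along a subsequence. Choose $x\in D$ with $f(x)>0$, and $c_1>0$ with $K\ge c_1$ on $[-c_1,c_1]$. Put $V=[x-c_1b,x+c_1b]$. Then $\gamma_0(G^{-1}(V))\ge cb$. By (2.12), the tails contribute little to this, so $|G^{-1}(V)\cap[-A,A]|\ge cb$ for some fixed $A$.

Fix $y>\sup_t\sup_Df_t$ and let $k=\lceil ynb/c_1\rceil$. Cut the sample into $2k$ nearly equal segments. Let $\Sigma$ be the product, over the $k$ odd segments, of the numbers of observations in $V$.

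Since $k=O(v_n)$, (2.6) applies. In particular, the joint density of one variable from each odd segment is at least $c^k$ on $[-A,A]^k$. Hence

$$E\Sigma\ge\Big(\frac{cnb}k\Big)^k,\qquad E\Sigma^2\le\Big\{\frac{Cnb}k+\Big(\frac{Cnb}k\Big)^2\Big\}^k.$$

Therefore

$$P\{f_n(x)\ge y\}\ge P\{\Sigma>0\}\ge(E\Sigma)^2/E\Sigma^2\ge e^{-Cv_n}.$$

The closed set $\{g:g(x)\ge y\}$ contains no $f_h$, so the upper bound of the principle fails.

(c) Choose $\theta$ with $2\alpha<\theta<\alpha/(1-\beta)$; then $\theta<1$. Start from an even probability density $s$ supported in $[-1,1]$, smooth away from 0 and proportional to $|\omega|^{\alpha-1}$ near 0. Its Fourier coefficients satisfy $\hat s(k)\sim ck^{-\alpha}$. Let $\chi$ and $\psi$ be smooth even functions supported in $[-1,1]$, where $0\le\chi\le1$, $\chi=1$ near 0, and $\psi$ is a probability density.

For a large integer $p$, put $N=\lceil p^\theta\rceil$ and $s_*(\omega)=s(\omega)\{1-\chi(p\omega/N)\}$. Draw $N$ independent points from the normalized $s_*$. Replace the part $s_*$ of $s$ by their symmetrized empirical measure, given the same mass and convolved with $p\psi(p\,\cdot)$. The new density is again even, smooth away from 0 and unchanged near 0. Its $k$th coefficient has changed by

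$$\hat s_*(k)\{\hat\psi(k/p)-1\}+e_k\hat\psi(k/p),$$

where $e_k$ is the sampling error.

Two integrations by parts give $|\hat s_*(k)|\le Ck^{-2}(p/N)^{2-\alpha}$, and $|\hat\psi(y)-1|\le C\min(1,y^2)$. By Hoeffding's inequality, the points can be chosen so that $|e_k|\le C\{\log(k+2)/N\}^{1/2}$ for all $k\ge1$. The change is thus $o(k^{-\alpha})$ as $k\to\infty$, and for all $k\geq1$ it is at most

$$Ck^{-\alpha}\{N^{\alpha-2}+p^\alpha(N^{-1}\log p)^{1/2}\}.$$

The factor in braces tends to 0 as $p\to\infty$.

Repeat this operation with $p=p_i\ge2p_{i-1}$ so large that the $i$th change is at most $2^{-i}k^{-\alpha}$. By dominated convergence, the limiting spectral measure has $r(k)\sim ck^{-\alpha}$. For each $p=p_i$, its support is covered by $O(p^\theta)$ intervals of length $O(1/p)$.

On each of these intervals, expand $e^{ij\omega}$, $1\le j\le p$, in a Taylor polynomial of degree $\lceil\log p\rceil$. This approximates $Z_1,\dots,Z_p$ from a Gaussian subspace of dimension $O(p^\theta\log p)$, with mean square errors smaller than every power of $1/p$. Now require the orthonormal coordinates of that subspace to be small. Since the residuals are independent of them, we get, for every fixed $M$,

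$$P\{\max_{j\le p}|Z_j|\le p^{-M}\}\ge\exp(-Cp^\theta\log^2p).$$

Choose $n$ with $n^{1-\beta}\sim p/\log p$, and take $M$ large. On this event $f_n(0)\ge c\log p$. Its probability is $e^{-o(v_n)}$, because $\theta(1-\beta)<\alpha$. Since $f_h\le1$ for all $h$, the upper bound fails. □

**PROOF OF THEOREM 3.** We first show that, for every $\varepsilon>0$,

$$\lim_{A\to\infty}\limsup_{n\to\infty}\frac1{v_n}\log P\Big\{\frac1n\sum_{j\le n}(|X_j|-A)_+>\varepsilon\Big\}=-\infty.\tag{2.17}$$

Take $A=2^{i_0}$ with $2\sum_{i\ge i_0}i^{-2}<\varepsilon$. On the event in (2.17), there is an $i\ge i_0$ such that at least $k_i=\lceil n2^{-i}i^{-2}\rceil$ of the $|X_j|$ exceed $2^i$.

We have $P\{|X_1|>2^i\}\le C\exp(-2^{i\lambda})$. Choose $\alpha'<\lambda$ in (2.1), which gives $1/\bar r(k_i)\ge cv_n(2^ii^2)^{-\alpha'}$. For large $i_0$, (2.7) now bounds the probability in (2.17) by

$$\sum_{i\ge i_0}\exp\{-cv_n2^{i(\lambda-\alpha')}i^{-2}\}.$$

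This proves (2.17).

Apply the lower bound of Theorem 1(a) to the open sets $\{Q:\int\min\{(|x|-A)_+,A'\}\,dQ>\varepsilon\}$, and let $A'\to\infty$. Together with (2.17), this gives

$$\sup_{\mathscr E(h)\le M}\int(|x|-A)_+\,dF_h(x)\to0\qquad\text{as }A\to\infty.$$

The mean truncated at $\pm A$ is a continuous functional of the distribution function. We have shown that it approximates the mean uniformly on level sets, and approximates the sample mean with superexponential accuracy. These are the hypotheses of the extended contraction principle [Dembo and Zeitouni (1998), Theorem 4.2.23], which gives the assertion. □

**PROOF OF THEOREM 4.** (a) Let $\hat F_B$ be the sample distribution function of a block of order $\ell_n$. By the Hermite expansion, indicators at lag $k$ have covariance at most $|r(k)|$ in absolute value. So $\hat F_B(x)$ and $\hat F_B(x-)$ have variances at most $n^{-\alpha/2}$. Chebyshev's inequality at $O(\log n)$ quantiles of $F$ in each block proves the first assertion.

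For the second, let $e(s)=\pi^{-1}\cos(\pi\alpha/2)\{s(1-s)\}^{(\alpha-1)/2}$. This is the Riesz equilibrium density of the interval: $Te=1$ on $(0,1)$ [Landkof (1972)], and $\int e=\kappa_\alpha$. From

$$2|g(s)g(t)|\le g(s)^2\frac{e(t)}{e(s)}+g(t)^2\frac{e(s)}{e(t)}$$

we get $\langle g,Tg\rangle\le\int g^2/e$. Consequently

$$\mathscr E(h)\ge\tfrac12\int_0^1h^2e.\tag{2.18}$$

We may assume $\tau>0$. Fix $0<\tau'<\tau$. The compact set $\{F_t:|t|\le\tau'\}$ lies at some distance $\eta>0$ from $\mathscr C$. There are finitely many half-lines $H$, open or closed, such that

$$\|Q-F_t\|_\infty\le\eta/4+\max_H|Q(H)-F_t(H)|$$

for all $|t|\le\tau'$ and all distributions $Q$. By regularity of $\gamma_0$, the functions $\mathbf 1_H\circ G$ agree with $[0,1]$-valued Lipschitz functions outside a set $A$ of arbitrarily small $\gamma_0$-measure. We may suppose that $\gamma_t(A)\le\eta/8$ for $|t|\le\tau'$.

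Use (2.3) with $\ell'=\ell_n$. If the test accepts and $|t_B|\le\tau'$, then $\|\hat F_B-F_{t_B}\|_\infty\ge\eta-1/\log n$. Hence

$$\mu_B(A)+C_A\,w(\mu_B,\gamma_{t_B})\ge\eta/2.$$

Averaging over blocks, we see that acceptance implies

$$|\{s:|h_{n,\ell}(s)|\le\tau'\}|\le(2/\eta)\{\mu_n(A)+C_AW_{n,\ell}\}+\ell/n.$$

Given $\varepsilon$ and $M$, choose $A$ by (2.7) and then $\ell$ large by (2.3). The right side is then at most $\varepsilon$, except with probability $e^{-Mv_n}$. In that case $\|(\tau'-|h_{n,\ell}|)_+\|_2\le\tau'\sqrt\varepsilon$.

Apply the upper bound for $h_{n,\ell}$ to this closed set, and let $\ell\to\infty$, $\varepsilon\to0$ and $M\to\infty$. By compactness of the level sets and (2.18),

$$\limsup_{n\to\infty}v_n^{-1}\log P\{\text{accept}\}\le-\inf\{\mathscr E(h):|h|\ge\tau'\text{ a.e.}\}\le-\kappa_\alpha\tau'^2/2.$$

Now let $\tau'\uparrow\tau$.

(b) There is nothing to prove if $\tau=\infty$. Otherwise take $t$ with $F_t\in\mathscr C$. The transformation $G(\cdot+t)$ satisfies the hypothesis. So the test accepts the sample $G(Z_j+t)$, $j\le n$, with probability at least some $c\in(0,1)$.

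Let $w_n=(\mathbf 1^{\top}R_n^{-1}\mathbf 1)^{-1}$, and let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma for a Gaussian shift, the test accepts the actual sample with probability at least

$$\Phi\big(\Phi^{-1}(c)-|t|w_n^{-1/2}\big).$$

Here $w_n$ is the variance of the best linear unbiased estimator of the mean. For the stated spectral densities, Adenstedt (1974) proved that

$$w_n\sim2\pi s_0(0)\,\frac{\Gamma(\alpha)\Gamma(1+\alpha)}{\Gamma((1+\alpha)/2)^2}\,n^{-\alpha}.$$

Under (1.1), computing the variance of the sample mean from both the covariance and the spectrum gives $r(n)\sim2s_0(0)\Gamma(\alpha)\cos(\pi\alpha/2)n^{-\alpha}$. Hence $1/w_n\sim\kappa_\alpha v_n$, and the lower limit in (b) is at least $-\kappa_\alpha t^2/2$. Minimizing $|t|$ completes the proof. □
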